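# Only Logarithmically Many Regions Are Identifiable in Data-Adaptive Feature Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-adaptive localizer explains a prediction by deleting a few instance-specific features so as to raise the prediction risk as much as possible. Existing theory shows that the optimal value can be estimated. We ask whether the deleted regions are themselves determined by the data. Suppose that the features form a Markov random field, with dependence of any strength, and that the label is binary, with any regression function. We prove that every localizer can be replaced by a randomized one that deletes no feature more often and loses at most $\varepsilon$ in partial $R^2$ after retraining, but whose masks, drawn twice for the same instance, share only $O(\log(1/\varepsilon))$ connected regions on average. Under misclassification loss, no valid procedure based on $n$ observations can certify more than $O(\log n)$ regions as indispensable, whatever the true distribution. Both logarithms are sharp. For independent features and bounded total influence, we also show that the optimal adaptive budget is the square root of the optimal nonadaptive budget, up to constants and a tolerance in $R^2$. The main tool is a transport inequality for arbitrary Markov random fields that is attained by an optimal coupling.

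## 1. Introduction

Feature deletion is a standard way to explain a black-box prediction. One searches for a small mask whose removal damages the prediction (Fong and Vedaldi, 2017; Dabkowski and Gal, 2017). Explanations are also scored by the damage that remains after retraining on masked data (Hooker et al., 2019). In both cases the mask is read as a statement about where the information lies.

### 1.1. Motivation: does an optimal mask identify anything?

Dai et al. (2023) gave this practice a statistical formulation. They measure a localizer by a generalized partial $R^2$ and call it *effective* if it reaches a target $R^2$ with the smallest budget. They prove that the estimated localizer attains the optimal $R^2$ and budget asymptotically. They also note that the optimum need not be unique, and they close by asking how to test the importance of the localized features.

A clinician looking at highlighted parts of an electrocardiogram needs more than an optimal value. If an equally good localizer highlights other parts, the criterion does not support the particular picture. One might expect such ambiguity only in special cases, such as symmetric models or collinear features. We show that, under local dependence, it affects every explanation with many separate regions.

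### 1.2. Prior work and our contributions

Three lines of work are relevant. The first concerns failures of explanations. Saliency maps can be fragile (Ghorbani et al., 2019), and masks can encode the label (Jethani et al., 2021; Rong et al., 2022; Oosterhuis et al., 2024). Impossibility theorems are known for complete and linear attributions (Bilodeau et al., 2024) and for rankings under collinearity (Caraker et al., 2026). These results concern particular methods or unfavorable models. Ours concern the population criterion and hold for every regression function.

The second line relates adversarial risk to transport (Bhagoji et al., 2019) and derives attacks of size $\sqrt p$ from concentration of measure (Mahloujifar et al., 2019). It controls the size of a perturbation. We control its location, while keeping it optimal.

The third line supplies our tools. For product measures, the transport form of Talagrand's (1995) convex distance inequality gives a coupling whose disagreements are spread out (Marton, 1996; Dembo, 1997). The closest result to our coupling theorem is that of Samson (2022). For product measures on the hypercube, he obtains bounds of this kind along an entropy-selected Hamming-optimal coupling; see also Rapaport and Samson (2023). We borrow the exchange of endpoints and midpoints from Ollivier and Villani (2012), the swapping of disagreement clusters from van den Berg (1993), and the random-ordering formula for the Jaccard index from Broder (1997).

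Our contributions are as follows.

- We prove a coupling inequality for every Markov random field, with no mixing condition (Theorem 3.1). The coupling disagrees at no feature more often than a prescribed one.
- We show that the $R^2$ criterion identifies $O(\log(1/\varepsilon))$ regions at tolerance $\varepsilon$, and that $n$ observations certify $O(\log n)$ regions (Section 4). Both orders are attained (Section 5.1).
- For independent features, we determine what the effective budget measures: the square root of a classical variable-selection size (Section 5.2).

## 2. Generalized partial $R^2$ and overlap of localizers

### 2.1. Partial $R^2$ after retraining

Let $X$ have law $\mu$ on a finite product $\mathcal X=\prod_{j=1}^p\mathcal X_j$. The bounds in Sections 3 and 4 do not depend on the sizes of the $\mathcal X_j$, and Appendix A treats continuous features. The label $Y$ takes $K\ge2$ values, with conditional probability vector $\eta(x)$. When $K=2$, we take $Y\in\{0,1\}$ and write $f(x)=P(Y=1\mid X=x)$ and $g=2f-1$.

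A *localizer* $\delta$ draws a mask $S\subseteq[p]$ given $X$, independently of $Y$. The masked input $X_\delta$ has a blank symbol in each position of $S$. The *mean budget* is $J_1(\delta)=E|S|$. The *maximal budget* $J_\infty(\delta)$ is the largest possible value of $|S|$; it is the 0–1 version of the regularizer of Dai et al. (2023).

The loss satisfies $0\le L(a,y)\le U$ and is continuous on a compact action set. For a learner $d$ on masked inputs, put
$$\ell(d,\delta)=EL(d(X_\delta),Y),\qquad \ell(\delta)=\min_d\ell(d,\delta).$$
Let $\ell_0$ be the Bayes risk without deletion. We assume $\ell_0>0$ whenever $R^2$ is used.

**Definition 2.1 (Partial $R^2$ after retraining).** Set $R^2(\delta)=1-\ell_0/\ell(\delta)$. For a given budget constraint, $\delta$ is *$\varepsilon$-optimal* if it is feasible and its $R^2$ is within $\varepsilon$ of the maximum.

Dai et al. (2023) fix the learner. For a learner that is Bayes on undeleted inputs, their criterion is $R^2(d,\delta)=1-\ell_0/\ell(d,\delta)$, which is at least $R^2(\delta)$. The excess reflects only the learner's suboptimal handling of masked inputs. For the most robust learner, the optimal values agree.

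**Lemma 2.2.** *Suppose that the action set and each $L(\cdot,y)$ are convex. Under either constraint $J_1\le\tau$ or $J_\infty\le\tau$, there is a learner $d^*$, Bayes on undeleted inputs, with $\max_\delta R^2(d^*,\delta)=\max_\delta R^2(\delta)$. Every $\varepsilon$-optimal localizer is therefore also $\varepsilon$-optimal for $R^2(d^*,\cdot)$.*

### 2.2. Overlap

Fix a graph $G$ on $[p]$, such as a pixel grid or a time axis.

**Assumption A (Markov field).** We have $\mu(x)=\prod_Q\psi_Q(x_Q)$, where $Q$ ranges over the cliques of $G$ and $\psi_Q\ge0$.

This covers Markov chains, strictly positive Markov random fields at any temperature, and independent features, for which $G$ has no edges.

The *regions* of a mask $S$ are its connected components in $G$. Their number is $\kappa(S)$.

**Definition 2.3 (Overlap).** For masks $S$ and $S'$, let
$$O(S,S')=\sum_{C,C'}\frac{|C\cap C'|}{|C\cup C'|},$$
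where $C$ and $C'$ range over their regions. The *self-overlap* of $\delta$ is $\Omega(\delta)=E\,O(S,S')$, where $S$ and $S'$ are drawn independently from $\delta$ for the same $X$.

Thus $O$ counts common regions, weighting each pair by its intersection over union. We have $O(S,S)=\kappa(S)$. If $G$ has no edges, then $O(S,S')=|S\cap S'|$.

The overlap is an inner product. Given an ordering $\sigma$ of $[p]$, call the first element of each region its *root*, and let $\Phi_{\sigma,j}(S)$ indicate that $j$ is a root of $S$. Define inner products by summing over $j$ and averaging over $\sigma$. A point of $C\cap C'$ is the root of both regions with probability $1/|C\cup C'|$. Hence
$$O(S,S')=\langle\Phi(S),\Phi(S')\rangle,\qquad \Omega(\delta)=E\big\|E[\Phi(S)\mid X]\big\|^2. \tag{1}$$

**Definition 2.4 (Identification).** An *explanation* is a map $S^\circ$ from instances to masks. Its size is $k(S^\circ)=E\kappa(S^\circ(X))$. For $\rho>0$, a family of localizers *$\rho$-identifies* $S^\circ$ if every member satisfies $E\,O(S,S^\circ(X))\ge\rho\,k(S^\circ)$.

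This is a mild requirement. With $\rho=1/4$, it suffices that half the regions of $S^\circ$ be matched with intersection over union at least $1/2$.

## 3. Methods

A deletion hides the label when inputs with different label distributions produce the same masked input. We regard such inputs as coupled, and we couple them again in a less predictable way.

### 3.1. A spread coupling for Markov fields

Write $D(v,w)=\{j:v_j\ne w_j\}$. All logarithms are natural.

**Theorem 3.1 (Spread coupling).** *Under Assumption A, let $(V_0,W_0)$ have marginals $\nu,\nu'\ll\mu$, and put $D_0=D(V_0,W_0)$. There is a pair $(V,W)$ with the same marginals such that $D=D(V,W)$ satisfies $P(j\in D)\le P(j\in D_0)$ for every $j$, and*
$$E\big\|E[\Phi(D)\mid V]\big\|^2+E\big\|E[\Phi(D)\mid W]\big\|^2\le4\,\mathrm{KL}(\nu\|\mu)+4\,\mathrm{KL}(\nu'\|\mu). \tag{2}$$
*If $|D_0|\le\tau$ almost surely, we may also require $|D|\le\tau$, after adding $16\log(\tau+1)$ to the right side.*

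If the initial pair is optimal for a weighted Hamming cost, so is the new pair. When $G$ has no edges, (2) is Marton's inequality up to the constant.

The proof divides the disagreement regions between two sets by fair coins. The two sets are disjoint. Yet for a suitably chosen coupling, an entropy identity shows that they are nearly independent given either endpoint. Both facts can hold only if few regions are predictable.

### 3.2. From couplings to localizers

For nonnegative vectors $v$, define $h(v)=\min_a\sum_yv_yL(a,y)$. This function is nondecreasing and positively homogeneous.

A *confusion scheme* consists of finitely many types $t$. Each type has weights $w_{t,1},\ldots,w_{t,r_t}>0$, with $r_t\le K$, and random inputs $X_t^1,\ldots,X_t^{r_t}$ that agree outside a random set $S_t$. Their laws $\nu_{t,l}$ must satisfy
$$\mu_{\rm rest}:=\mu-\sum_{t,l}w_{t,l}\nu_{t,l}\ge0 .$$
Put $\bar w_t=\sum_lw_{t,l}$ and $b_t=8\log(1/\min_lw_{t,l})$.

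**Lemma 3.2 (Recoupling).** *Under Assumption A, every confusion scheme yields a localizer $\delta'$, with mask $S'$, and inputs $\tilde X_t^l\sim\nu_{t,l}$ such that*
$$P(j\in S')\le(K-1)\sum_t\bar w_tP(j\in S_t), \tag{3}$$
$$\ell(\delta')\ge\sum_tEh\Big(\sum_lw_{t,l}\eta(\tilde X_t^l)\Big)+\sum_x\mu_{\rm rest}(x)h(\eta(x)), \tag{4}$$
$$\Omega(\delta')\le(K-1)^2\sum_t\bar w_tb_t. \tag{5}$$
*If $K=2$, then $\bar w_t$ in (5) can be replaced by $\max_lw_{t,l}$. If $|S_t|\le\tau$ always, we may also require $J_\infty(\delta')\le(K-1)\tau$, after adding $16\log(\tau+1)$ to each $b_t$.*

## 4. Theoretical guarantee

Assumption A holds throughout this section. For $0<\varepsilon\le1$, set
$$\Lambda=8(K-1)^2(K^2+K+1)\log\frac{3KU}{\varepsilon\ell_0}.$$
This quantity does not involve the dimension, the budget or the graph. It depends on the distribution only through $\ell_0$.

**Theorem 4.1 (Nonidentifiability).** *For every localizer $\delta$, with mask $S$, there is a localizer $\delta'$, with mask $S'$, such that*

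1. *$\ell(\delta')\ge\ell(\delta)-\varepsilon\ell_0$, and hence $R^2(\delta')\ge R^2(\delta)-\varepsilon$;*
2. *$P(j\in S')\le(K-1)P(j\in S)$ for every $j$;*
3. *$\Omega(\delta')\le\Lambda$.*

*We may also require $J_\infty(\delta')\le(K-1)J_\infty(\delta)$, after replacing $\Lambda$ by $\Lambda+16(K-1)^2\log(J_\infty(\delta)+1)$.*

For binary labels, the budget does not increase at all. Starting from an optimal localizer gives the following consequence.

**Corollary 4.2 (Number of identifiable regions).** *Let $K=2$, and impose $J_1\le\tau$. There is an $\varepsilon$-optimal localizer that satisfies*
$$E\,O(S',S^\circ(X))\le\sqrt{\Lambda\,k(S^\circ)}$$
*for all explanations $S^\circ$ simultaneously. Consequently, if the $\varepsilon$-optimal localizers $\rho$-identify $S^\circ$, then $k(S^\circ)\le\Lambda/\rho^2$. Under $J_\infty\le\tau$, the same holds with $\Lambda+16\log(\tau+1)$.*

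Whatever the ground truth may be, some nearly optimal localizer recovers only $O(\sqrt k)$ of its $k$ regions. Under the mean budget, a guarantee on $R^2$ can imply recovery of $k$ regions only if its error is exponentially small in $k$.

For misclassification loss, the ambiguity persists at the exact optimum.

**Theorem 4.3 (Exact optimum).** *Let $K=2$, with misclassification loss. Suppose that $|g|$ takes values in $\{0,\gamma,2\gamma,\ldots,N\gamma\}$ for some $\gamma>0$ and integer $N\ge1$. For every $\delta$, there is a $\delta'$ such that $\ell(\delta')\ge\ell(\delta)$, $P(j\in S')\le P(j\in S)$ for every $j$, and*
$$\Omega(\delta')\le 8/e+24\log N .$$

The case $N=1$ covers noiseless labels, a constant noise rate, and the predictions of any binary black box. In these cases every mean budget has an exactly optimal localizer whose two draws share **fewer than three regions** on average.

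Next, consider inference. Keep misclassification loss and $K=2$, fix $\tau$, and suppose that $\mu$ is known. A procedure uses $n$ independent observations to report an explanation $\widehat S$. Call it *$(\rho,\alpha)$-valid* if, for every $f$, with probability at least $1-\alpha$, the maximizers of $\ell(\delta)$ subject to $J_1\le\tau$ $\rho$-identify $\widehat S$. The procedure may always report the empty explanation.

**Theorem 4.4 (Limit of certification).** *For every $(\rho,\alpha)$-valid procedure and every $f$, with probability at least $1-2\alpha$,*
$$k(\widehat S)\le\frac{3+24\log\lceil n/\alpha\rceil}{\rho^2}.$$

The bound holds at each regression function, including the most favorable one.

## 5. Sharpness and independent features

### 5.1. Two examples

It is necessary to count regions. Let all features equal a single fair bit, let $G$ be a path, and let $Y$ be a noisy copy of that bit. Only deletion of all $p$ features can raise the risk. One region can thus be identifiable however large it is.

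The logarithms are also necessary.

**Proposition 5.1.** *Let $X$ consist of $p\ge2$ independent fair bits, and let $G$ have no edges. Use misclassification loss and $\tau=p$. Put $g(\mathbf 1)=-1$ and $g(x)=1/(2^p-1)$ for $x\neq\mathbf 1$. Let $S^\circ(x)=\{j:x_j=0\}$, so that $k(S^\circ)=p/2$.*

*With $\varepsilon=2^{-p}/4$, the $\varepsilon$-optimal localizers $\frac12$-identify $S^\circ$. Moreover, for fixed $\alpha$, a $(\frac12,\alpha)$-valid procedure with $n=2^{O(p)}$ reports $S^\circ$ with probability at least $1-\alpha$ in this model.*

### 5.2. A square-root law for the effective budget

Although a mask is not identified, its size has a meaning. Take independent features, $K=2$, and squared loss $L(a,y)=(a-y)^2$ on $[0,1]$. Let $\tau^*(r)$ be the least mean budget that achieves $R^2\ge r$. Let $m^*(r)$ be the least size of a fixed set whose deletion achieves $R^2\ge r$. Define the total influence
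$$\mathcal I=\sum_jE\operatorname{Var}(f(X)\mid X_{-j}).$$
It is at most $q/4$ if $f$ has interactions of order at most $q$. In a logistic additive model, it is at most $1/16$ of the variance of the additive predictor.

**Theorem 5.2 (Square-root law).** *Suppose that every value of every feature has probability at least $\beta$. For every attainable $r$ and $0<\varepsilon\le1$,*
$$\tau^*(r-\varepsilon)\le\sqrt{\Lambda\,m^*(r)},\qquad m^*(r-\varepsilon)\le C\,\tau^*(r)^2,$$
*where $C$ depends only on $\beta$, $\mathcal I$ and $\varepsilon\ell_0$. The first inequality requires no condition on $\beta$ or $\mathcal I$.*

Thus $O(\sqrt p)$ adaptive deletions suffice to remove nearly all the information in any binary label. For bounded total influence, adaptivity saves a square root and no more.

The second inequality rests on the following extension of the Efron–Stein inequality. Let $\mathcal K_j$ be the set of functions that change by at most $\lambda$ when only coordinate $j$ changes.

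**Lemma 5.3.** *For a product measure $\mu$, any $\lambda\ge0$ and any function $u$, distances in $L^2(\mu)$ satisfy*
$$\operatorname{dist}\Big(u,\bigcap_j\mathcal K_j\Big)^2\le\sum_j\operatorname{dist}(u,\mathcal K_j)^2 .$$

The case $\lambda=0$ is the Efron–Stein inequality. The lemma is an analogue of the directed Poincaré inequality of Fei and Ferreira Pinto (2025), and it uses coordinatewise repair as in Jha and Raskhodnikova (2013). Its application follows the junta argument of Friedgut (1998).

## 6. Discussion

A large $R^2$ at a small budget shows that a mask is one way to remove the information. It can single out a few regions, such as one wave of a heartbeat. It cannot single out many. When a method returns the same many-part mask on repeated runs, that agreement must come from something beyond the optimal risk after retraining, such as the architecture or a penalty.

The results have three limits. They become weaker as $G$ becomes denser, and they say nothing for a complete graph. With more than two classes, our construction multiplies the budget by up to $K-1$; we do not know whether this is needed. Finally, Theorem 4.4 concerns whether regions are indispensable. It does not prevent testing whether they are relevant.

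## Appendix A. Deterministic localizers and continuous features

**Deterministic localizers.** Take $K=2$, the constraint $J_\infty\le\tau$, and the learner $d^*$ of Lemma 2.2. Obtain $\delta'$ from an optimal localizer by Theorem 4.1. Drawing a mask once for each $x$ gives a feasible deterministic localizer. Its shortfall from $\max_\delta\ell(d^*,\delta)$ is nonnegative and has mean at most $\varepsilon\ell_0$.

Apply Markov's inequality to the two shortfalls and the overlap of two independent draws. It gives two deterministic localizers, each $4\varepsilon$-optimal for $R^2(d^*,\cdot)$, whose mean overlap is at most $4\Omega(\delta')$.

**Continuous features.** Suppose that $X$ has a density on $[0,1]^p$ that factorizes with bounded measurable potentials. Approximating the potentials and $\eta$ by step functions changes the joint law arbitrarily little in total variation. Risks, overlaps and deletion probabilities then change arbitrarily little, uniformly over localizers.

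Under the step law, the position inside a cell is independent of the cell and the label. Averaging a localizer within cells cannot decrease its risk, and a localizer defined on cells has the same risk in both models. Theorem 4.1 therefore extends, with arbitrarily small additive errors in items 1–3 and no change in the bound on $J_\infty$.

## Appendix B. Technical proofs

**Proof of Lemma 2.2.** The risk $\ell(d,\delta)$ is continuous, convex in $d$ and linear in $\delta$, on compact convex sets. The minimax theorem gives $d^*$ with $\max_\delta\ell(d^*,\delta)=\max_\delta\ell(\delta)$. Given $X_\delta=x$ with no blanks, $Y$ has law $\eta(x)$ for every $\delta$. Replacing $d^*$ by the Bayes rule on such inputs therefore increases no risk. The last claim follows from $R^2(d^*,\delta)\ge R^2(\delta)$. ∎

**Proof of Theorem 3.1.** We write $H$ for entropy and $I$ for mutual information.

*Step 1: choice of the coupling.* Let $\mathcal C$ be the compact set of couplings of $\nu,\nu'$ with $P(j\in D)\le P(j\in D_0)$ for all $j$. For the last assertion of the theorem, also impose $|D|\le\tau$. Define
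$$c(D)=p|D|+\kappa(D).$$
For any inputs $v,m,w$, put $A=D(v,m)$ and $B=D(m,w)$. Then
$$c(D(v,w))\le c(A)+c(B), \tag{6}$$
with equality only if $A$ and $B$ are disjoint and have no edge between them. Indeed, if they intersect, the left side is at most $p(|A|+|B|-1)+p$, so the inequality is strict. If they are disjoint, then $D(v,w)=A\cup B$, and an edge between them merges two regions.

Among the minimizers of $Ec(D)$ over $\mathcal C$, choose $(V,W)$ to maximize
$$H(V,W)+E\kappa(D)\log2. \tag{7}$$
Assign each region of $D$ to $A$ or $B$ by an independent fair coin. Let $M$ equal $W$ on $A$ and $V$ elsewhere. Let $M'$ equal $W$ on $B$ and $V$ elsewhere. We call any point obtained in this way a *split* of $(V,W)$. There are $2^{\kappa(D)}$ splits, so (7) equals $H(V,M,W)$.

Let $T=(|A|,|B|)$ if the constraint $|D|\le\tau$ is imposed, and let $T$ be constant otherwise. We claim that
$$I(V;W\mid M,T)=0. \tag{8}$$
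Given $(M,T)$, draw $\tilde V$ and $\tilde W$ independently from the conditional laws of $V$ and $W$. We have
$$D(\tilde V,\tilde W)\subseteq D(\tilde V,M)\cup D(M,\tilde W),$$
and the two sets on the right have the laws of $A$ and $B$. Since $P(j\in A)+P(j\in B)=P(j\in D)$, the new pair satisfies the coordinate constraints. Conditioning on $T$ preserves the size constraint when it is present. So the new pair belongs to $\mathcal C$.

By (6), its expected cost is at most $Ec(A)+Ec(B)=Ec(D)$. It is therefore a minimizer, and equality holds in (6) almost surely. Thus $M$ is a split of $(\tilde V,\tilde W)$, and
$$H(\tilde V,M,\tilde W)\le H(\tilde V,\tilde W)+E\kappa(D(\tilde V,\tilde W))\log2\le H(V,M,W).$$
On the other hand, $T$ is a function of either triple, so
$$H(\tilde V,M,\tilde W)=H(V,M,W)+I(V;W\mid M,T).$$
This proves (8). It follows that
$$I(V;W\mid M)\le I(V;T\mid M)+I(V;W\mid M,T)\le H(T). \tag{9}$$
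Here $H(T)=0$ without the size constraint, and $H(T)\le2\log(\tau+1)$ with it.

*Step 2: an entropy identity.* At each coordinate, $(M_j,M'_j)$ is a permutation of $(V_j,W_j)$. Any three of $V,W,M,M'$ therefore determine the fourth. Let $H_4$ be their joint entropy. The triples $(V,M,W)$ and $(V,M',W)$ have the same law, so
$$\begin{aligned}
I(M;M'\mid V)&=2H(V,M)-H(V)-H_4,\\
I(M;M'\mid W)&=2H(W,M)-H(W)-H_4,\\
I(V;W\mid M)&=H(V,M)+H(W,M)-H(M)-H_4.
\end{aligned}$$
Consequently,
$$I(M;M'\mid V)+I(M;M'\mid W)=2H(M)-H(V)-H(W)+2I(V;W\mid M).$$

No clique meets both $A$ and $B$. Assumption A therefore gives $\mu(M)\mu(M')=\mu(V)\mu(W)>0$. By nonnegativity of relative entropy,
$$2H(M)\le-2E\log\mu(M)=-E\log\mu(V)-E\log\mu(W).$$
Together with (9), this yields
$$I(M;M'\mid V)+I(M;M'\mid W)\le\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\nu'\|\mu)+2H(T). \tag{10}$$

*Step 3: from information to overlap.* Condition on $V=v$, and fix an ordering $\sigma$. Put $a_j=\Phi_{\sigma,j}(A)$ and $b_j=\Phi_{\sigma,j}(B)$. These are functions of $M$ and $M'$, respectively. Let $\mathcal F_j$ be generated by $(a_i,b_i)_{i<j}$. By data processing, the chain rule, and the fact that conditioning reduces entropy,
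$$I(M;M')\ge H(a)+H(b)-H(a,b)\ge\sum_jI(a_j;b_j\mid\mathcal F_j).$$

Given $\mathcal F_j$, the events $\{a_j=1\}$ and $\{b_j=1\}$ are exclusive. The coin of a region rooted at $j$ is independent of the other coins, so both events have probability
$$s_j=\tfrac12E[\Phi_{\sigma,j}(D)\mid\mathcal F_j].$$
The indicators of two exclusive events, each of probability $s$, have mutual information
$$(1-2s)\log(1-2s)-2(1-s)\log(1-s)\ge s^2.$$
Indeed, the left side vanishes at zero and has derivative $2\log\{(1-s)/(1-2s)\}\ge2s$. Jensen's inequality now gives
$$I(M;M'\mid V=v)\ge\frac14\sum_jE[\Phi_{\sigma,j}(D)\mid V=v]^2 .$$
Average over $\sigma$ and $v$. The same argument applies given $W$, because $A=D(W,M')$ and $B=D(W,M)$. Substitution in (10) proves both assertions. ∎

**Proof of Lemma 3.2.** Since $w_{t,l}\nu_{t,l}\le\mu$, we have $\mathrm{KL}(\nu_{t,l}\|\mu)\le\log(1/w_{t,l})$. For each $i\ge2$, apply Theorem 3.1 to $(X_t^1,X_t^i)$. The right side of (2) is at most $b_t$. Join these couplings independently given their first component, obtaining $(\tilde X_t^1,\ldots,\tilde X_t^{r_t})$. Set
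$$D_{t,i}=D(\tilde X_t^1,\tilde X_t^i),\qquad \tilde S_t=\bigcup_{i\ge2}D_{t,i}.$$

With probability $w_{t,l}$, draw this tuple and put $(X,S')=(\tilde X_t^l,\tilde S_t)$. With the remaining probability, draw $X$ from the normalized $\mu_{\rm rest}$ and put $S'=\emptyset$. Then $X\sim\mu$, and the conditional law of $S'$ given $X$ defines $\delta'$. A union bound gives (3) and the assertion on $J_\infty$.

In the first case, the masked input is a function of the type and the tuple, and does not involve $l$. Giving the learner the type and the tuple can only reduce its risk. This proves (4).

A root of a union is a root of one of its members, so $0\le\Phi(\tilde S_t)\le\sum_i\Phi(D_{t,i})$ coordinatewise. For $l\in\{1,i\}$, inequality (2) gives
$$E\big\|E[\Phi(D_{t,i})\mid\tilde X_t^l]\big\|^2\le b_t.$$
For other $l$, the same bound follows by Jensen's inequality, since $D_{t,i}$ is independent of $\tilde X_t^l$ given $\tilde X_t^1$. The triangle inequality then gives $E\|E[\Phi(\tilde S_t)\mid\tilde X_t^l]\|^2\le(K-1)^2b_t$. Finally, by (1) and Jensen's inequality,
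$$\Omega(\delta')\le\sum_{t,l}w_{t,l}\,E\big\|E[\Phi(\tilde S_t)\mid\tilde X_t^l]\big\|^2 .$$
This proves (5). If $K=2$, inequality (2) bounds the sum of the two expectations for each type by $b_t$, which gives the refinement. ∎

**Proof of Theorem 4.1.** Fix a masked input $z$ of positive probability. Let $P_z$ be the law of $X$ given $X_\delta=z$, and let $q_z=\sum_xP_z(x)\eta(x)$. The nonnegative measures on the support of $P_z$ that integrate $\eta$ to $q_z$ form a polytope defined by $K$ linear equations. They are probability measures, and each vertex has at most $K$ atoms. Write $P_z$ as a mixture of vertices.

Drawing $z$ and then a vertex produces a mask $S$, weights $\theta_1,\ldots,\theta_K$ summing to one, and inputs $X^1,\ldots,X^K$ that agree outside $S$. They satisfy
$$\mu(x)=E\sum_l\theta_l\mathbf 1\{X^l=x\},\qquad \ell(\delta)=Eh(q),\qquad q=\sum_l\theta_l\eta(X^l).$$

Set $N=\lceil2KU/(\varepsilon\ell_0)\rceil\ge2K$, so that $N+1\le3KU/(\varepsilon\ell_0)$. Round each $\theta_l$ and each coordinate of each $\eta(X^l)$ down to a multiple of $1/N$. The resulting list $t=(\bar\theta_l,\bar\eta_l)_l$ is the type. There are at most $(N+1)^{K^2+K}$ types. Let $\pi_t$ be their probabilities, and ignore types with $\pi_t=0$.

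Condition on the type, set $w_{t,l}=\pi_t\bar\theta_l$, and discard the indices with zero weight. This is a confusion scheme with $\bar w_t\le\pi_t$ and $\min_lw_{t,l}\ge\pi_t/N$. Apply Lemma 3.2. Inequality (3) gives item 2, and (5) gives
$$\Omega(\delta')\le8(K-1)^2\sum_t\pi_t\log(N/\pi_t)\le\Lambda .$$
The version with the maximal budget follows in the same way.

For item 1, put $v_t=\sum_l\bar\theta_l\bar\eta_l$. Recoupling preserves each marginal, so $\eta(\tilde X_t^l)\ge\bar\eta_l$ coordinatewise. Thus (4) gives $\ell(\delta')\ge\sum_t\pi_th(v_t)$. On type $t$, we have $v_t\le q$, and the coordinates of $v_t$ sum to at least $(1-K/N)^2$. Therefore
$$h(q)\le h(v_t)+2KU/N\le h(v_t)+\varepsilon\ell_0 .$$
This proves the risk bound. The bound on $R^2$ follows because both risks are at least $\ell_0$. ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 to an optimal localizer. By (1) and the Cauchy–Schwarz inequality,
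$$E\,O(S',S^\circ(X))=E\big\langle E[\Phi(S')\mid X],\Phi(S^\circ(X))\big\rangle\le\sqrt{\Omega(\delta')\,k(S^\circ)}. \tag{11}$$
All the claims follow. ∎

**Proof of Theorem 4.3.** Let $P(x,z)$ be the joint law of $(X,X_\delta)$. Write $g_\pm$ for the positive and negative parts of $g$, and put $a_\pm(z)=\sum_xP(x,z)g_\pm(x)$. Under misclassification loss,
$$\ell(\delta)-\ell_0=\sum_z\min\{a_+(z),a_-(z)\}. \tag{12}$$
Define
$$F(z,x,x')=\frac{P(x,z)g_+(x)\,P(x',z)g_-(x')}{\max\{a_+(z),a_-(z)\}},$$
with $0/0=0$. Its total mass is (12).

Give a triple in the support of $F$ the type $t=(a,b)=(g(x),-g(x'))$. Let $\Delta_t$ be the mass of that type. Normalizing $F$ on each type defines $(S_t,X_t^1,X_t^2)$. Take the weights $w_{t,1}=\Delta_t/a$ and $w_{t,2}=\Delta_t/b$. For $g(x)>0$ and $g(x')<0$, respectively,
$$\sum_{x'}\frac{F(z,x,x')}{g(x)}\le P(x,z),\qquad \sum_x\frac{F(z,x,x')}{|g(x')|}\le P(x',z).$$
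Hence this is a confusion scheme, and $\sum_t\bar w_tP(j\in S_t)\le P(j\in S)$.

Apply Lemma 3.2. Since $w_{t,1}a=w_{t,2}b$, type $t$ contributes $\bar w_t/2$ to (4). It contributes $\bar w_t/2-\Delta_t$ to $\ell_0$. Thus $\ell(\delta')\ge\ell_0+\sum_t\Delta_t=\ell(\delta)$.

Put $m_t=\max_lw_{t,l}$. The smaller weight is at least $m_t/N$. There are at most $N^2$ types, and $m=\sum_tm_t\le1$. By concavity of the logarithm,
$$\Omega(\delta')\le8\sum_tm_t\log(N/m_t)\le8m\log(N^3/m)\le24\log N+8/e. \qquad ∎$$

**Proof of Theorem 4.4.** Let $N=\lceil n/\alpha\rceil$. Round $g$ toward zero to a multiple of $1/N$, and call the resulting regression function $f'$. Then $\|f-f'\|_\infty\le1/(2N)$, so the two laws of the sample differ by at most $\alpha$ in total variation.

Under $f'$, Theorem 4.3 gives an exact maximizer with $\Omega\le3+24\log N$. By (11), every explanation that the maximizers $\rho$-identify has size at most $(3+24\log N)/\rho^2$. Validity gives this bound for $\widehat S$ with probability at least $1-\alpha$ under $f'$. Its probability under $f$ is therefore at least $1-2\alpha$. ∎

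**Proof of Proposition 5.1.** Here $\ell_0=1/2-2^{-p}\ge1/4$, and deleting everything attains the maximal risk $1/2$. The shortfall in $R^2$ is thus at least the shortfall in risk.

We have $a_-(X_\delta)>0$ only if $S\supseteq S^\circ(X)$. By (12),
$$\ell(\delta)-\ell_0\le\frac{P(X\ne\mathbf 1,\ S\supseteq S^\circ(X))}{2^p-1}.$$
A risk shortfall of at most $2^{-p}/4$ therefore forces $P(S\not\supseteq S^\circ(X))\le1/4$. It follows that $E|S\cap S^\circ(X)|\ge p/2-p/4=k(S^\circ)/2$.

For the second claim, Hoeffding's inequality and a union bound show that $2^{O(p)}$ observations estimate any $f$ uniformly within $2^{-p}/16$, with probability at least $1-\alpha$. Report $S^\circ$ if the estimate is within $2^{-p}/16$ of the stated model. Otherwise report the empty explanation.

If the estimate is accurate and $S^\circ$ is reported, every risk differs from its value in the stated model by at most $2^{-p}/8$. Every true maximizer then has risk shortfall at most $2^{-p}/4$ in that model, and the preceding bound applies. In the stated model itself, an accurate estimate always leads to reporting $S^\circ$. ∎

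**Proof of Lemma 5.3.** Let $\Pi_j$ be the projection onto $\mathcal K_j$, and put $r_j(u)=u-\Pi_ju$. Since $\mu$ is a product measure, $\Pi_i$ acts by the same map $\Pi$ on every line in direction $i$. This map is the projection onto the functions of oscillation at most $\lambda$.

That set is closed under pointwise minima and maxima. Let $v\le w$, $a=\Pi v$ and $b=\Pi w$. Test the projection inequalities against $a\wedge b$ and $a\vee b$, and add them. This gives
$$\langle w-v+a-b,(a-b)_+\rangle\le0,$$
so $a\le b$. The map $\Pi$ also commutes with adding constants. It is therefore nonexpansive in the supremum norm, and so $\Pi_i\mathcal K_j\subseteq\mathcal K_j$.

Since $\Pi_i$ is nonexpansive in $L^2$, it cannot increase $\phi_j=\frac12\operatorname{dist}(\cdot,\mathcal K_j)^2$. This function is convex with gradient $r_j$. Hence, for every $v$,
$$\langle r_i(v),r_j(v)\rangle\ge\phi_j(v)-\phi_j(\Pi_iv)\ge0. \tag{13}$$

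For $s>0$, let $v_s$ minimize $\frac12\|u-v\|^2+s\sum_j\phi_j(v)$. Then $u-v_s=s\sum_jr_j(v_s)$. The projection inequality gives $\langle u-v_s,r_j(v_s)\rangle\le\langle r_j(u),r_j(v_s)\rangle$. By the Cauchy–Schwarz inequality and (13),
$$\|u-v_s\|^2\le\Big(\sum_j\|r_j(u)\|^2\Big)^{1/2}\Big(s^2\sum_j\|r_j(v_s)\|^2\Big)^{1/2}\le\Big(\sum_j\|r_j(u)\|^2\Big)^{1/2}\|u-v_s\|.$$
The family $v_s$ is thus bounded. Comparison with $v=0$ shows that $\phi_j(v_s)\to0$ as $s\to\infty$. Any limit point lies in $\bigcap_j\mathcal K_j$ and satisfies the required bound. ∎

**Proof of Theorem 5.2.** Apply Theorem 4.1 to the deletion of a fixed set $F$ of size $m^*(r)$. By item 2, $S'\subseteq F$. Since $G$ has no edges,
$$(E|S'|)^2\le|F|\,E\sum_jP(j\in S'\mid X)^2=|F|\,\Omega(\delta')\le|F|\Lambda .$$
This proves the first inequality.

For the second, let $\delta$ attain $\tau=\tau^*(r)$. If $\tau=0$ or $\mathcal I=0$, the empty set suffices. Otherwise, set
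$$\zeta=\frac{\varepsilon\ell_0}{3},\qquad q=\Big\lceil\frac{\mathcal I}{\zeta^2}\Big\rceil,\qquad \lambda=\frac{2\zeta^2}{\tau},\qquad \theta=\frac{4\lambda^2\zeta^2}{\mathcal I}\Big(\frac\beta9\Big)^q.$$
Let $F$ consist of the features with $E\operatorname{Var}(f\mid X_{-j})>\theta$. Then $|F|\le\mathcal I/\theta=C\tau^2$, where $C=\mathcal I^2(9/\beta)^q/(16\zeta^6)$.

Put $f^F=E[f\mid X_{F^c}]$, and let $u$ be the part of its Hoeffding decomposition of order at most $q$. The total influence weights each squared component norm by its order, so $\|f^F-u\|^2\le\mathcal I/q\le\zeta^2$. The functions $u_j=u-E[u\mid X_{-j}]$ satisfy $\|u_j\|^2\le\theta$ and $\sum_j\|u_j\|^2\le\mathcal I$.

We use the hypercontractive inequality $Ev^4\le(9/\beta)^q\|v\|^4$, valid for functions $v$ of order at most $q$ on a product space whose coordinate values have probability at least $\beta$ (O'Donnell, 2014, Theorem 10.21). Truncating $u_j$ at $\pm\lambda/2$ produces an element of $\mathcal K_j$. Since $(|t|-\lambda/2)_+\le t^2/(2\lambda)$,
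$$\sum_j\operatorname{dist}(u,\mathcal K_j)^2\le\sum_j\frac{Eu_j^4}{4\lambda^2}\le\frac{(9/\beta)^q\,\theta\,\mathcal I}{4\lambda^2}=\zeta^2 .$$
Lemma 5.3 gives $v\in\bigcap_j\mathcal K_j$ with $\|f^F-v\|\le2\zeta$. Truncating $v$ to $[0,1]$ preserves both properties.

Define the seminorm $\|w\|_\delta^2=E\operatorname{Var}(w(X)\mid X_\delta)\le\|w\|^2$. Then $\ell(\delta)=\ell_0+\|f\|_\delta^2$. Two conditionally independent copies of $X$ given $X_\delta$ differ only on $S$, so their $v$-values differ by at most $\min(1,\lambda|S|)$. Thus $\|v\|_\delta^2\le\lambda\tau/2=\zeta^2$, and
$$\|f\|_\delta\le\|f-f^F\|+3\zeta .$$
Both norms are at most $1/2$, so $\|f\|_\delta^2\le\|f-f^F\|^2+3\zeta$. Deleting $F$ has risk $\ell_0+\|f-f^F\|^2\ge\ell(\delta)-\varepsilon\ell_0$. Its partial $R^2$ is therefore at least $r-\varepsilon$. ∎
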